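# Gini's gamma matrices and attainability of diagonal signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, in every dimension, the matrices of pairwise Gini's gammas of random vectors with continuous margins. The characterization is a finite, though very large, system of linear and convex quadratic constraints with rational coefficients. The same system describes joint attainability with Spearman's footrule and Blomqvist's beta. With a concave function in place of the quadratic, it covers every generalized Gini's gamma. For three variables, the Gini matrices form the convex hull of 24 explicit parabolic arcs. The characterization rests on a domination theorem for copulas, which also gives sharp bounds on expected Choquet integrals of identically distributed integrable risks.

## 1. Building a model from a few rank correlations

An analyst has to simulate losses in three lines of business. Gini's gamma between the first line and each of the others is 3/4, and there are no data on the remaining pair. How small can the missing value be?

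Had the inputs been Kendall's taus, the answer would be 1/2. Positive semi-definiteness alone would allow 1/8. We shall see that the answer is $(5-2\sqrt2)/8\approx0.271$.

The example raises three questions about $d$ variables with continuous margins.

- Which matrices are attainable, and by which models?
- What is the exact range of an entry when others are prescribed?
- What changes when several measures, or higher-order coefficients, are prescribed together?

For Kendall's tau, McNeil, Nešlehová and Smith (2022) proved that the attainable matrices form the *cut polytope*, the convex hull of the matrices $\varepsilon\varepsilon^\top$ with $\varepsilon\in\{-1,1\}^d$. They also showed that mixtures of extremal copulas reproduce the concordance probabilities of all orders. Blomqvist's beta leads to the same polytope (Hofert and Koike, 2019). Spearman's rho attains all correlation matrices exactly when $d\le9$ (Devroye and Letac, 2015; Wang et al., 2019; Wang and Zhang, 2026).

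Gini's gamma is the fourth classical measure of concordance. Koike and Hofert (2023) placed it in a family of generalized gammas and gave inner and outer bounds on the attainable sets. To our knowledge, the set of Gini matrices had not been determined for any $d\ge3$. For $d=2$, the joint regions of gamma and the footrule with Blomqvist's beta are due to Kokol Bukovšek et al. (2021).

We answer the three questions for gamma, the footrule and beta. As in McNeil et al. (2022), we first replace the matrix by a signature of all orders, and then find a simple class of copulas that attains every signature.

## 2. Gini's gamma, one level at a time

Let $(U_1,\dots,U_d)$ be distributed according to a copula $C$. Gini's gamma, Spearman's footrule and Blomqvist's beta are

$$
\gamma_{ij}=2\mathrm E\big(|U_i+U_j-1|-|U_i-U_j|\big),\qquad \phi_{ij}=1-3\mathrm E|U_i-U_j|,
$$

$$
\beta_{ij}=\mathrm E\,\mathrm{sign}\{(U_i-\tfrac12)(U_j-\tfrac12)\}.
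$$

Give each variable a *mark* $\varepsilon_i=\mathrm{sign}(U_i-\frac12)$ and a *time* $T_i=2\min(U_i,1-U_i)$, and put

$$
Z_i(t)=\varepsilon_i\,\mathbf 1(T_i\le t),\qquad t\in[0,1].
$$

Thus $Z_i(t)$ records whether $U_i$ is in its lower tail of mass $t/2$, in its upper tail of mass $t/2$, or in neither.

We have $2U_i-1=\varepsilon_i(1-T_i)$ and $|x+y|-|x-y|=2\,\mathrm{sign}(xy)\min(|x|,|y|)$. It follows that

$$
\gamma_{ij}=2\int_0^1\mathrm E\{Z_i(t)Z_j(t)\}\,dt,\qquad
\phi_{ij}=1-\frac32\int_0^1\mathrm E|Z_i(t)-Z_j(t)|\,dt,
$$

while $\beta_{ij}=\mathrm E\{Z_i(1)Z_j(1)\}$.

For a probability measure $\lambda$ on $(0,1]$, the generalized gamma of Koike and Hofert (2023) is, in this notation,

$$
\gamma^\lambda_{ij}=\int\frac{\mathrm E\{Z_i(t)Z_j(t)\}}{t}\,\lambda(dt).
$$

Our results depend on $\lambda$ through the continuous concave function

$$
G(x)=\int\frac{\min(x,t)}{t}\,\lambda(dt),\qquad x\in[0,1],
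$$

which has $G(0)=0$ and $G(1)=1$. Gini's gamma corresponds to $\lambda(dt)=2t\,dt$ and $G(x)=2x-x^2$. Blomqvist's beta corresponds to the point mass at 1 and $G(x)=x$.

## 3. The diagonal signature

Let $\Sigma=\{-1,1\}$, $m=|\Sigma|$ and $\mathcal Z=(\{0\}\cup\Sigma)^d$. Write $z\preceq z'$ if $z_i\in\{0,z_i'\}$ for all $i$, and let $\delta_z$ be the unit vectors of $\mathbb R^{\mathcal Z}$.

Specifying a copula is the same as specifying a joint law of $d$ pairs $(T_i,\varepsilon_i)$, each uniform on $[0,1]\times\Sigma$. Sections 4 and 5 use only this description. They therefore also hold for $\Sigma=\{1\}$, a case we need in Section 9.

The *diagonal path* of $C$ is the function $p:[0,1]\to\mathbb R^{\mathcal Z}$ given by

$$
p_z(t)=\Pr\{Z(t)=z\}.
$$

It encodes the values of $C$ and of its margins along the main diagonals of the unit cubes. For a fixed $\lambda$, the *diagonal signature* of $C$ is the pair

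$$
b=p(1),\qquad s=\int\frac{p(t)-\delta_0}{t}\,\lambda(dt).
$$

The coefficients of Section 2 are recovered as

$$
\gamma^\lambda_{ij}=\sum_z z_iz_js_z,\qquad \beta_{ij}=\sum_z z_iz_jb_z,\qquad \phi_{ij}=1-\frac34\sum_z|z_i-z_j|s_z, \tag{1}
$$

where the last formula is for Gini's $\lambda$.

For that $\lambda$, the integral of any margin of $C$ along any main diagonal is an affine function of $s$. The value of any margin at the centre of its cube is a linear function of $b$. The signature thus determines all higher-order coefficients built from these quantities.

## 4. Extremal mixtures in stages

An extremal mixture sends every coordinate into its tails at the same time. We now let the coordinates go in groups.

Take times $0=t_0<\dots<t_n=1$ and a random chain $0=Y_0\preceq Y_1\preceq\dots\preceq Y_n$ in $\mathcal Z$ such that

$$
\Pr(Y_{k,i}=e)=t_k/m\qquad\text{for all }k,\ i\text{ and }e\in\Sigma. \tag{2}
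$$

Let $W$ be uniform on $(0,1)$ and independent of the chain. If coordinate $i$ first becomes non-zero at stage $k$, set

$$
\varepsilon_i=Y_{k,i},\qquad T_i=t_{k-1}+W(t_k-t_{k-1}).
$$

By (2), each pair $(T_i,\varepsilon_i)$ is uniform. We call the resulting copula a *staged mixture*. It lives on finitely many line segments. For $\Sigma=\{-1,1\}$, the extremal mixtures of McNeil et al. (2022) are the case where $n=1$ and $Y_1$ has the same law as $-Y_1$.

For $t\in[t_{k-1},t_k]$, the vector $Z(t)$ equals $Y_k$ if $W\le(t-t_{k-1})/(t_k-t_{k-1})$, and $Y_{k-1}$ otherwise. Hence the diagonal path interpolates linearly between the laws of $Y_0,\dots,Y_n$.

Next we describe the possible velocities of a path. If $z_i=0$, let $z^{i,e}$ be $z$ with its $i$th entry replaced by $e\in\Sigma$. Let $V$ be the rational polytope of all vectors

$$
u=\sum_{i=1}^d\sum_{e\in\Sigma}\ \sum_{z:\,z_i=0}f(z,i,e)\,(\delta_{z^{i,e}}-\delta_z), \tag{3}
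$$

where $f\ge0$ and $\sum_zf(z,i,e)=1/m$ for each $i$ and $e$.

Call $p:[0,1]\to\mathbb R^{\mathcal Z}$ *admissible* if

$$
p(0)=\delta_0,\qquad p\ge0,\qquad p(t)-p(r)\in(t-r)V\quad\text{for all }r<t.
$$

The last condition is equivalent to $p$ being Lipschitz with $p'\in V$ almost everywhere. The admissible paths form a convex set, which is compact for uniform convergence by the Arzelà–Ascoli theorem.

**Theorem 1: Diagonal paths.** *The diagonal paths of copulas are exactly the admissible paths. Every piecewise linear admissible path belongs to a staged mixture with the same breakpoints.*

This is an instance of the classical correspondence between stochastically increasing families and increasing processes (Kamae and Krengel, 1978). The proof uses Strassen's (1965) theorem: if two laws on a finite partially ordered set satisfy $\mu(B)\le\mu'(B)$ for every upper set $B$, then they have a coupling with $Y\preceq Y'$.

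*Proof.* Given a copula and $r<t$, pass from $Z(r)$ to $Z(t)$ by filling in the new coordinates one at a time. A step of type $(i,e)$ occurs exactly when $r<T_i\le t$ and $\varepsilon_i=e$, which has probability $(t-r)/m$. Taking expectations gives $p(t)-p(r)\in(t-r)V$.

Conversely, every $u\in V$ has total sum zero, has a non-negative sum over each upper set, and satisfies $\sum_{z:z_i=e}u_z=1/m$. For an admissible $p$ and any grid $(t_k)$, the vectors $p(t_k)$ are therefore stochastically increasing probability laws with the margins (2). Joining Strassen couplings into a Markov chain gives a staged mixture whose path interpolates $p$ on the grid. This settles the piecewise linear case.

For general $p$, let the mesh tend to zero and take a weakly convergent subsequence of the laws of $(T,\varepsilon)$. The limit has uniform margins. Since the $T_i$ have no atoms, its path is $p$. ∎

## 5. Finitely many directions are enough

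Theorem 1 imposes a continuum of constraints. We now reduce them to finitely many.

For $A\subseteq\mathcal Z$, let

$$
V_A=\{u\in V:u_z=0\text{ for all }z\in A\}.
$$

A *basic direction* is a vertex of one of the polytopes $V_A$. The basic directions are rational, and their number $N$ is finite.

A *ranking* $\pi$ is an enumeration $u_1,\dots,u_N$ of the basic directions such that $c\cdot u_1>\dots>c\cdot u_N$ for some $c\in\mathbb R^{\mathcal Z}$. We say that $\pi$ *suits* a vector $c$ if $c\cdot u_1\ge\dots\ge c\cdot u_N$. A small generic perturbation shows that every $c$ is suited by some ranking.

Given $\pi$, put $\Delta_k=u_k-u_{k+1}$, where $u_{N+1}=0$. Let $\Theta_\pi$ be the polytope of switching times $0=\theta_0\le\theta_1\le\dots\le\theta_N=1$ satisfying

$$
\delta_0+\sum_{l=1}^k(\theta_l-\theta_{l-1})u_l\ge0,\qquad k=1,\dots,N.
$$

For $\theta\in\Theta_\pi$, the path

$$
p_\theta(t)=\delta_0+\sum_{k=1}^N\min(t,\theta_k)\Delta_k \tag{4}
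$$

has velocity $u_k$ on $(\theta_{k-1},\theta_k)$. It is admissible, so it belongs to a staged mixture.

**Theorem 2: Domination at all levels.** *Let the ranking $\pi$ suit $c$. For the diagonal path $p$ of any copula, there is $\theta\in\Theta_\pi$ such that*

$$
p_\theta(1)=p(1)\qquad\text{and}\qquad c\cdot p_\theta(t)\ge c\cdot p(t)\quad\text{for all }t\in[0,1].
$$

The closest earlier results come from continuous linear programming. Maximizing $\int c\cdot p(t)\,dt$ over admissible paths is a separated continuous linear program. Piecewise linear solutions of such programs were obtained by Anderson and Philpott (1994) and Pullan (1995). Under non-degeneracy assumptions, Weiss (2008) described them through ordered sequences of bases of a finite linear program. We need domination at every level with the endpoint preserved, and we prove it directly.

### Why it holds

*Proof.* Suppose first that $c\cdot u_1>\dots>c\cdot u_N$. Consider the admissible paths $q$ with $q(1)=p(1)$ and $c\cdot q\ge c\cdot p$ everywhere. By compactness, one of them maximizes $\int_0^1c\cdot q(t)\,dt$. Fix such a $q$ and put $h=c\cdot q$.

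Call an admissible path $\tilde q$ an *improvement* if $\tilde q(1)=q(1)$ and $c\cdot\tilde q\ge h$, with strict inequality somewhere. By continuity and maximality, no improvement exists.

*Step 1: $h$ is concave.* Otherwise there is an interval on whose interior $h$ lies strictly below its chord. Replace $q$ on that interval by its linear interpolation. The new path is non-negative, and its velocity on the interval belongs to $V$. It would be an improvement.

*Step 2: $q'(t)$ is a basic direction for almost every $t$.* Let $A(t)=\{z:q_z(t)=0\}$. At an interior point of differentiability, each coordinate in $A(t)$ is at a minimum and has derivative zero. Hence $q'(t)\in V_{A(t)}$ almost everywhere.

Suppose the claim fails. There are finitely many sets $A$, and each $V_A$ has finitely many faces. So for some $A$ and some face $H$ of $V_A$ of positive dimension, the set

$$
E=\{t\in(0,1):A(t)=A,\ q'(t)\text{ lies in the relative interior of }H\}
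$$

has positive measure.

Any two vertices of $H$ are basic directions, and $c$ takes different values on them. Their difference, suitably oriented, is a vector $v$ with

$$
c\cdot v>0,\qquad v_z=0\quad(z\in A).
$$

For some $\eta>0$, the set $E_\eta=\{t\in E:q'(t)\pm\eta v\in H\}$ still has positive measure. Let $\tau\in E_\eta$ be one of its Lebesgue density points.

Choose an open interval $I\subset(0,1)$ around $\tau$ on which all $q_z$ with $z\notin A$ are bounded away from zero. Let $E^-$ and $E^+$ be the parts of $E_\eta\cap I$ to the left and right of $\tau$. Both have positive measure, so we can define

$$
\psi(t)=\int_0^t\left(\frac{\mathbf 1_{E^-}(r)}{|E^-|}-\frac{\mathbf 1_{E^+}(r)}{|E^+|}\right)dr.
$$

This function takes values in $[0,1]$, vanishes outside $I$ and equals 1 at $\tau$.

For small $\alpha>0$, the path $q+\alpha\psi v$ has velocity in $V$ almost everywhere, by the definition of $E_\eta$. Its coordinates in $A$ are those of $q$, and its other coordinates remain positive on $I$. It is an improvement, which is a contradiction.

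*Step 3: the directions occur in the order $\pi$.* By Step 1, $c\cdot q'$ is non-increasing. By Step 2, $q'$ takes values among $u_1,\dots,u_N$, and $c$ separates these vectors. So $q'$ equals $u_1,\dots,u_N$ almost everywhere on consecutive, possibly empty, intervals. Thus $q=p_\theta$ for some $\theta\in\Theta_\pi$.

Finally, suppose that $\pi$ merely suits $c$. Take $c_0$ that induces $\pi$ with strict inequalities, and apply the result to $c+c_0/n$. A limit point of the resulting vectors $\theta$ has the required properties. ∎

## 6. Attainability of signatures and matrices

In this section and the next two, $\Sigma=\{-1,1\}$. The following is our main result.

**Theorem 3: Attainable diagonal signatures.** *Fix $d\ge2$ and a probability measure $\lambda$ on $(0,1]$. A pair $(b,s)$ is the diagonal signature of a $d$-dimensional copula if and only if, for every ranking $\pi$, there exist $\theta\in\Theta_\pi$ and $y\in\mathbb R^N$ such that*

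$$
b=\delta_0+\sum_{k=1}^N\theta_k\Delta_k,\qquad s=\sum_{k=1}^Ny_k\Delta_k,\qquad y_N=1,\qquad y_k\le G(\theta_k)\quad(k<N). \tag{5}
$$

*Every attainable signature belongs to a staged mixture with at most $(2\cdot3^d+1)N$ stages.*

*Proof.* Let $\mathcal S$ be the set of attainable signatures. The map from paths to signatures is affine. It is continuous by dominated convergence, because $\{p(t)-\delta_0\}/t$ belongs to the bounded set $V$. By Theorem 1, $\mathcal S$ is compact and convex.

Fix $\pi$. By (4), the signatures of the paths $p_\theta$ form the compact set

$$
\mathcal Q_\pi=\Big\{\Big(\delta_0+\sum_k\theta_k\Delta_k,\ \sum_kG(\theta_k)\Delta_k\Big):\theta\in\Theta_\pi\Big\}\subseteq\mathcal S.
$$

It is non-empty by Theorem 2. Let $\mathcal S_\pi$ be the set of pairs that satisfy (5) for this $\pi$. It is convex because $G$ is concave. It is closed because

$$
\mathcal S_\pi=\mathcal Q_\pi-\big(\{0\}\times\mathrm{cone}\{\Delta_1,\dots,\Delta_{N-1}\}\big). \tag{6}
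$$

Consider a linear functional $\ell(b,s)=a\cdot b+c\cdot s$. If $\pi$ suits $c$, then $c\cdot\Delta_k\ge0$ for $k<N$, and

$$
\sup_{\mathcal S_\pi}\ell=\max_{\mathcal Q_\pi}\ell=\max_{\mathcal S}\ell. \tag{7}
$$

The first equality follows from (6). The second follows from Theorem 2, which preserves $b$ and does not decrease $c\cdot s$.

If $\pi$ does not suit $c$, then $c\cdot\Delta_k<0$ for some $k<N$, and (6) gives $\sup_{\mathcal S_\pi}\ell=\infty$. In both cases, $\max_{\mathcal S}\ell\le\sup_{\mathcal S_\pi}\ell$. By separation, $\mathcal S\subseteq\mathcal S_\pi$.

Conversely, a point outside $\mathcal S$ is strictly separated from it by some $\ell$. For a ranking that suits the corresponding $c$, equation (7) excludes the point from $\mathcal S_\pi$. Hence $\mathcal S=\bigcap_\pi\mathcal S_\pi$.

Equation (7) also shows that $\mathcal S$ is the convex hull of $\bigcup_\pi\mathcal Q_\pi$. By Carathéodory's theorem, every signature comes from a convex combination of at most $2\cdot3^d+1$ paths of the form (4). This combination is piecewise linear with at most $(2\cdot3^d+1)N$ pieces, and Theorem 1 applies. ∎

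**Corollary 1: Matrices and missing entries.** *A matrix is attainable for $\gamma^\lambda$ if and only if it equals $\sum_zs_zzz^\top$ for a pair $(b,s)$ satisfying the conditions of Theorem 3.*

*Suppose that some entries of the Gini, footrule and Blomqvist matrices are prescribed. Their joint attainability is equivalent to the feasibility of a finite second-order cone program. If they are attainable, the range of any other entry is a closed interval whose endpoints are optimal values of such programs. For rational prescriptions, attainability is decidable and the endpoints are algebraic numbers.*

*Proof.* Add the equations (1) to the systems (5), using separate variables $\theta,y$ for each ranking. For Gini's $\lambda$, the only non-linear constraints are $(1-\theta_k)^2\le1-y_k$. The range is a closed interval because $\mathcal S$ is compact and convex. All coefficients are rational, so the last assertion follows from the Tarski–Seidenberg theorem. ∎

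The higher-order coefficients of Section 3 can be prescribed in the same way, since each adds one linear equation.

## 7. Three variables in closed form

Identify a $3\times3$ matrix with the triple $(\gamma^\lambda_{23},\gamma^\lambda_{13},\gamma^\lambda_{12})$. Permuting the variables permutes the triple. Replacing $U_i$ by $1-U_i$ changes the signs of two entries. These operations generate a group of 24 symmetries.

**Theorem 4: Trivariate matrices.** *For every $\lambda$, the attainable triples form the convex hull of the images, under these symmetries, of the curve*

$$
g(x)=(2,0,-2)+\tfrac12G(x)\,(-3,1,1)+G(1-\tfrac x2)\,(-1,-1,1),\qquad 0\le x\le\tfrac23.
$$

*For Gini's gamma, this curve is the parabolic arc*

$$
g(x)=\Big(1-3x+\tfrac74x^2,\ \ -1+x-\tfrac14x^2,\ \ -1+x-\tfrac34x^2\Big).
$$

*Proof.* We first attain the curve. Let $P_1=(0,1,-1)$, $P_2=(1,0,-1)$ and $P_3=(1,-1,0)$. Move mass in three stages, splitting each move equally between the states shown and their negatives.

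1. For a time $x$, move mass from $0$ to each of $P_1,P_2,P_3$ at rate $1/2$.
2. For a time $1-3x/2$, move mass from $0$ to $(1,-1,-1)$ at rate 1.
3. For a time $x/2$, move mass from $P_2$ and $P_3$ to $(1,-1,-1)$, and from $P_1$ to $(-1,1,-1)$, each at rate 1.

This path is admissible. For $a\in\mathbb R^3$, let

$$
R(z)=-a_1z_2z_3-a_2z_1z_3-a_3z_1z_2.
$$

Along the path, $h_x(t)=\mathrm E\,R\{Z(t)\}$ has the successive slopes

$$
\sigma_1=\tfrac12(a_1+a_2+a_3),\qquad\sigma_2=a_2+a_3-a_1,\qquad\sigma_3=2(a_3-a_1).
$$

Its three linear pieces are

$$
\sigma_1t,\qquad\sigma_2t+(\sigma_1-\sigma_2)x,\qquad\sigma_2-(a_2-a_1)x-\sigma_3(1-t). \tag{8}
$$

Therefore

$$
\int\frac{h_x(t)}t\,\lambda(dt)=(\sigma_1-\sigma_2)G(x)+(\sigma_2-\sigma_3)G(1-\tfrac x2)+\sigma_3=-a\cdot g(x). \tag{9}
$$

Since $a$ is arbitrary, the path attains $g(x)$.

It remains to show that every linear functional is maximized on an image of the curve. If the product of its coefficients is positive, a symmetry makes all of them positive. The maximum is then at $(1,1,1)$, which is an image of $g(0)$.

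Otherwise a symmetry turns the coefficients into $-a$ with $0\le a_1\le a_2\le a_3$. Take any copula and put $h(t)=\mathrm E\,R\{Z(t)\}$. It suffices to find $x$ with $h\le h_x$ everywhere.

Let $B$ be the event that $Z(t)=\pm P_1$ for some $t$, and let $w=\Pr(B)$. The function $R$ vanishes on states with at most one non-zero entry. It is at most $a_i$ when only $z_i$ is zero, and at most $\sigma_2$ when no entry is zero. These facts give

$$
R(z)\le a_1|z_1|+(a_3-a_1)|z_2|+(a_2-a_1)|z_3|+2(\sigma_1-\sigma_2)^+\,\mathbf 1(z=\pm P_1).
$$

Since $\mathrm E|Z_i(t)|=t$, we obtain

$$
h(t)\le\sigma_2t+2w(\sigma_1-\sigma_2)^+. \tag{10}
$$

If $\sigma_1\le\sigma_2$, this says that $h\le h_0$.

Assume now that $\sigma_1>\sigma_2$, that is, $a_2+a_3<3a_1$. Then $\sigma_1\ge a_i$ for all $i$, and the same facts give $R(z)\le\sum_i(\sigma_1-a_i)|z_i|$. Thus

$$
h(t)\le\sigma_1t. \tag{11}
$$

We also claim that $z=Z(t)$ satisfies

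$$
R(z)+2(a_2-a_1)\mathbf 1_B+(a_3-a_2)\mathbf 1(z_1=0)+(a_3-a_1)\mathbf 1(z_2=0)+(a_2-a_1)\mathbf 1(z_3=0)\le\sigma_2.
$$

There are four cases.

- If at most one entry is non-zero, the left side is at most $2a_2+2a_3-4a_1\le\sigma_2$.
- If only $z_1$ is zero, it is at most $a_1+2(a_2-a_1)+a_3-a_2=\sigma_2$.
- If only $z_2$ or only $z_3$ is zero, then $z$ is incomparable with $\pm P_1$. So $B$ fails, and the left side is at most $\sigma_2$.
- If no entry is zero, then $R(z)\le\sigma_2$. On $B$ we have $z_2z_3=-1$, so that $R(z)\le a_1+a_3-a_2=\sigma_2-2(a_2-a_1)$.

Taking expectations gives

$$
h(t)\le\sigma_2-2w(a_2-a_1)-\sigma_3(1-t). \tag{12}
$$

If $w\le1/3$, comparing (10)–(12) with (8) shows that $h\le h_{2w}$. If $w>1/3$, then (11) and (12) give $h\le h_{2/3}$, because the middle stage is empty for $x=2/3$. ∎

**Corollary 2: The boundary is curved.** *If Gini's gamma satisfies $\gamma_{12}=\gamma_{13}=r\in[5/9,1]$, the smallest attainable value of $\gamma_{23}$ is*

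$$
\frac{7r-4-\sqrt{2r-1}}2. \tag{13}
$$

*For $d\ge3$, the Gini matrices do not form a polytope, and Blomqvist's beta is the only generalized gamma whose attainable set is the cut polytope.*

*Proof.* Reflect $U_1$, so that the two prescribed entries equal $-r$. Take $a_1=1$ and $a_2=a_3=3/2-\alpha$ with $\alpha\in[0,1/2]$. Up to a constant, (9) equals $\alpha(2x-x^2)-x^2/4$. Its maximizer $x=4\alpha/(4\alpha+1)$ covers $[0,2/3]$ as $\alpha$ varies.

By the proof of Theorem 4, $g(x)$ maximizes the functional with coefficients $-a$ over all attainable triples. So does its average with the triple obtained by exchanging its last two entries. This average has $\gamma_{12}=\gamma_{13}=-(1-x+x^2/2)$, and it minimizes $\gamma_{23}$ given these values. Substituting $x=1-\sqrt{2r-1}$ gives (13).

The function (13) is strictly convex, so the trivariate set is not a polytope. This set is a linear image of the attainable set in every higher dimension.

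For general $\lambda$, the entries of $g(2/3)$ sum to $-\frac32G(2/3)$. This is below $-1$ unless $\lambda$ is the point mass at 1, whereas the sum is at least $-1$ on the cut polytope. For the point mass, the attainable matrices are those of the form $\mathrm E(\varepsilon\varepsilon^\top)$, and extremal mixtures give all of the cut polytope. ∎

Taking $r=3/4$ in (13) gives the value announced in Section 1.

## 8. How close do linear programs come?

The system in Theorem 3 grows very quickly with $d$, and we do not claim an efficient algorithm. In fact, linear optimization over the Gini matrices $\Gamma$ is NP-hard. For an integer vector $a$,

$$
a^\top\Gamma a=2\int_0^1\mathrm E\big[\{a\cdot Z(t)\}^2\big]\,dt.
$$

If this vanishes, continuity of the integrand gives $a\cdot Z(1)=0$ almost surely. Conversely, a sign vector orthogonal to $a$ yields an extremal copula with $a^\top\Gamma a=0$. So the minimum is zero exactly when $a$ is a positive instance of the partition problem (Karp, 1972).

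Good approximations nevertheless need few stages. Let $\mathcal K_n$ be the set of Gini matrices of staged mixtures with $t_k=k/n$. By Theorem 1 and (3), it is a polytope, described by a linear system with $O(nd\,3^d)$ variables. The first member $\mathcal K_1$ is the cut polytope.

**Theorem 5: Equally spaced stages.** *In every dimension, each Gini matrix is within $1/n^2$, entry by entry, of a matrix in $\mathcal K_n$.*

*Proof.* Fix weights with $\sum_{i<j}|a_{ij}|=1$, and put $c_z=\sum_{i<j}a_{ij}z_iz_j$. By Theorem 2, the maximum of $\sum_{i<j}a_{ij}\gamma_{ij}$ equals $2\int_0^1h(t)\,dt$, where $h=c\cdot p_\theta$ is concave and piecewise linear. By (3), the slopes of $h$ lie in $[-2,2]$.

Interpolate $p_\theta$ linearly on the grid, which gives a matrix in $\mathcal K_n$. A drop of size $\kappa$ in the slope of $h$ at a point $t$ of a cell $[t',t'']$ lowers the integral by

$$
\tfrac12\kappa(t-t')(t''-t)\le\frac{\kappa}{8n^2}.
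$$

The drops sum to at most 4, so the functional decreases by at most $1/n^2$. The result follows by separation and the duality of the $\ell^1$ and $\ell^\infty$ norms. ∎

## 9. A last consequence: risks with a common margin

Theorem 2 also solves a class of Fréchet problems. Let $\Phi$ be a linear combination of the functions $\min_{i\in I}x_i$ with $\emptyset\ne I\subseteq\{1,\dots,d\}$. These are the Choquet integrals with respect to signed set functions. They include linear combinations of order statistics and all expressions formed from the variables by maxima and minima, such as lifetimes of coherent systems.

Sharp bounds for the expected maximum are due to Lai and Robbins (1976), and those for linear combinations of order statistics to Rychlik (1993). The next result requires no symmetry of $\Phi$.

Take $\Sigma=\{1\}$ and $T_i=1-U_i$, so that $\mathcal Z=\{0,1\}^d$. Put $c_z=\Phi(z)$, and choose a ranking $\pi$ that suits $c$.

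**Theorem 6: Sharp bounds under unknown dependence.** *Let $F$ be a distribution function with finite mean. Over all random vectors $X$ whose margins equal $F$,*

$$
\max\mathrm E\,\Phi(X)=\max_{\theta\in\Theta_\pi}\ \sum_{k=1}^N(c\cdot\Delta_k)\int_{1-\theta_k}^1F^{-1}(u)\,du. \tag{14}
$$

*The right side is the maximum of a concave function over a polytope that does not depend on $F$.*

*If $\Phi$ is formed by maxima and minima alone, then for every such $X$, the variable $\Phi(X)$ is stochastically dominated by its counterpart under a staged mixture with path $p_\theta$, for some $\theta\in\Theta_\pi$.*

*Proof.* By Sklar's theorem, we may take $X_i=F^{-1}(1-T_i)$. Then

$$
\min_{i\in I}X_i=F^{-1}\Big(1-\max_{i\in I}T_i\Big),\qquad\Pr\Big(\max_{i\in I}T_i\le t\Big)=\mathrm E\min_{i\in I}Z_i(t).
$$

By linearity, with $h=c\cdot p$,

$$
\mathrm E\,\Phi(X)=\int_0^1F^{-1}(1-t)\,h'(t)\,dt.
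$$

Theorem 2 gives $\theta$ such that the Lipschitz function $c\cdot p_\theta-h$ is non-negative and vanishes at 0 and 1. The function $F^{-1}(1-t)$ is non-increasing and integrable. Truncating it and integrating by parts shows that replacing $p$ by $p_\theta$ cannot lower the expectation.

Substituting (4) gives (14), and Theorem 1 shows that the bound is attained. Concavity holds because $c\cdot\Delta_k\ge0$ for $k<N$ and $\theta_N=1$.

If $\Phi$ is formed by maxima and minima, it commutes with non-decreasing maps. Hence $\Phi(X)=F^{-1}\{\Phi(U)\}$ and $\Pr\{\Phi(U)\ge1-t\}=h(t)$. The pointwise inequality of Theorem 2 then gives the stochastic domination. ∎

The sharp lower bound on $\mathrm E\,\Phi(X)$ follows by applying (14) to $-\Phi$.
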